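\documentclass{article}
\usepackage[letterpaper,left=1.5in,right=1.5in,top=1in,bottom=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\boldsymbol{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the characterization of\\ unimodular laminar hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Odd cycles are the only obstruction to total unimodularity for incidence matrices of graphs.
Caoduro, Neuwohner, and Paat showed that two more obstructions, tree houses and avocados, complete the list for hypergraphs in which any two hyperedges of size at least four are nested or disjoint.
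We give a short proof of their theorem that assumes only Camion's criterion for total unimodularity.
The main idea is to partition the bipartite incidence graph into as many cycles as possible.
The same argument proves their theorem on disjoint mixed hypergraphs.
\end{abstract}

\section{Introduction}

A matrix is \emph{totally unimodular (TU)} if all of its subdeterminants lie in $\{0,\pm1\}$.
For the incidence matrix of a graph, this property is equivalent to bipartiteness.
This paper concerns an extension of that equivalence to hypergraphs, due to Caoduro, Neuwohner, and Paat~\cite{CNP}.

A \emph{hypergraph} $G=(V,E)$ consists of a finite set $V$ of vertices and a finite multiset $E$ of subsets of $V$, called hyperedges.
A hyperedge is an \emph{edge} if it has size $2$, and it is \emph{large} if it has size at least $4$.
We call $G$ \emph{unimodular} if its incidence matrix $\M(G)\in\{0,1\}^{V\times E}$ is TU.
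For $U\subseteq V$ and $F\subseteq E$, the \emph{partial subhypergraph} $G[U,F]$ has vertex set $U$ and one hyperedge $e\cap U$ for each $e\in F$.\footnote{We keep empty hyperedges, so that partial subhypergraphs correspond exactly to submatrices. Discarding them, as in~\cite{CNP}, changes none of the theorems.}
If $H$ is isomorphic to some $G[U,F]$, then $G$ \emph{contains} $H$.
Paths and cycles are graphs, and they are odd or even according to their number of edges.

In the absence of large hyperedges, $G$ is unimodular exactly when it contains no odd cycle; see Berge~\cite[\S5.3]{Berge}.
A single large hyperedge already permits a second obstruction.

\begin{definition}
A \textbf{tree house} consists of a hyperedge $\{r,\ell_1,\ell_2,\ell_3\}$ of size $4$ and, for $i\in\{1,2,3\}$, an odd $r$-$\ell_i$-path $P_i$, where any two of the paths have only $r$ in common.
\end{definition}

A hypergraph is \emph{disjoint} if no two of its large hyperedges intersect.

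\begin{theorem}[Caoduro et al.~\cite{CNP}]\label{thm:disjoint}
A disjoint hypergraph is unimodular if and only if it contains no odd cycle and no tree house.
\end{theorem}

More generally, a hypergraph is \emph{laminar} if any two of its large hyperedges are nested or disjoint.
Nesting gives rise to a third obstruction.

\begin{definition}
An \textbf{avocado} is a hypergraph $(U\cup\{t\},F\cup\{s,f\})$ with the following properties:
\begin{enumerate}[{\it({A}1)},leftmargin=*]
\item\label{A1} $s$ is large, $t\in s\subseteq f$, and no member of $F$ contains $t$.
\item\label{A2} Adding the hyperedge $f\setminus s$ to $(U,F)$ gives an odd cycle.
\item\label{A3} Each subpath of the path $(U,F)$ with two distinct ends in $f$ and no internal vertex in $f$ is odd.
\end{enumerate}
The vertex $t$ is the \textbf{tip} of the avocado.
\end{definition}

The main theorem of~\cite{CNP} says that the list is now complete.

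\begin{theorem}[Caoduro et al.~\cite{CNP}]\label{thm:laminar}
A laminar hypergraph is unimodular if and only if it contains no odd cycle, no tree house, and no avocado.
\end{theorem}

Our contribution is a short proof of Theorem~\ref{thm:laminar}.
Section~\ref{sec:prelim} recalls Camion's criterion, which is the only result that we import, and Section~\ref{sec:frames} introduces our main tool.
Theorems~\ref{thm:disjoint} and~\ref{thm:laminar} are proved in Sections~\ref{sec:disjoint} and~\ref{sec:laminar}.
Section~\ref{sec:mixed} treats $\{0,\pm1\}$-matrices, and Section~\ref{sec:future} comments on open questions.

\subsection{Comparison with earlier proofs}

To our knowledge, the only earlier proof of Theorem~\ref{thm:laminar}, or even of Theorem~\ref{thm:disjoint}, is the one in~\cite{CNP}.
Grappe and Nicolas-Thouvenin~\cite{GN} give a simple treatment of incidence matrices of directed graphs with one extra row or column.

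The proof of Theorem~\ref{thm:disjoint} in~\cite{CNP} also starts from Camion's criterion.
It finds a special even cycle by counting, removes that cycle, and applies induction to the remainder.
The remainder need not be a partial subhypergraph, so the obstruction found there has to be repaired.
This is done through a theory of quasi-subhypergraphs and their conflicts, and it takes several sections.
We need neither the induction nor the repair: a maximum cycle decomposition supplies three disjoint paths at once, and a shortest such triple forms a tree house.

The passage to laminar hypergraphs in~\cite{CNP} uses three repair lemmas, one for each obstruction.
We show instead that a minimal counterexample is a smaller obstruction with one hyperedge enlarged and with exactly one vertex and one hyperedge added.
If the smaller obstruction is an odd cycle, this describes an avocado.
A single parity count excludes the other two possibilities.

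\subsection{Ideas taken from earlier work}

The fact that two edge-disjoint cycles with three common vertices can be repartitioned into at least three cycles appears in Heinrich and Streicher~\cite[Lemma~5.1]{HS}.
The parity argument for three paths in Lemma~\ref{lem:clean} is the standard one for $3$-path configurations in the theory of balanced matrices; see~\cite{CCV}.
From~\cite{CNP} we adapt the crossover of two paths, the subtraction of nested hyperedges, the choice of the tip by parity, and the comparison of two paths that run between disjoint hyperedges.
Each of these steps is proved below.

\section{Preliminaries}\label{sec:prelim}

For a hypergraph $G=(V,E)$, let $\|G\|=\sum_{e\in E}|e|$.
We call $G$ a \emph{witness} if all of its hyperedge sizes and vertex degrees are even and $\|G\|\equiv2\pmod4$.

\begin{theorem}[Camion~{\cite[Theorem~2]{Camion}}]\label{thm:camion}
A $\{0,\pm1\}$-matrix is TU if and only if, in every square submatrix with even row and column sums, the sum of all entries is divisible by $4$.
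\end{theorem}

The word `square' can be dropped, because appending zero rows and columns preserves total unimodularity.
Thus, a hypergraph is unimodular if and only if it contains no witness.

By an \emph{obstruction} we mean an odd cycle, a tree house, or an avocado.
The next observation gives the `only if' parts of Theorems~\ref{thm:disjoint} and~\ref{thm:laminar}.

\begin{observation}\label{obs:witness}
Every obstruction is a witness with equally many vertices and hyperedges.
For tree houses and avocados, this number is even.
\end{observation}

\begin{proof}
The statement is clear for odd cycles.
A tree house $T$ has an odd number $m$ of edges.
It has $m+1$ vertices, each of degree $2$ or $4$, and $m+1$ hyperedges, and $\|T\|=2m+4$.

In an avocado $A$, the number $m=|U|$ is odd.
There are $m+1$ vertices, each of degree $2$ or $4$, and $m+1$ hyperedges.
The even path $(U,F)$ has its ends in $f$, and the vertices of $f$ cut it into odd subpaths by~\ref{A3}.
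Hence, $|f\cap U|$ is odd, so $|f|$ and $|s|=|f|-2$ are even.
Finally, $\|A\|=2m+2|s|\equiv2\pmod4$.
\end{proof}

The \emph{incidence graph} $B(G)$ is the bipartite graph on $V\mathbin{\dot\cup}E$ in which $v$ and $e$ are adjacent when $v\in e$.
To keep it apart from $G$, we call its vertices \emph{nodes} and its edges \emph{links}.
It has $\|G\|$ links, and its induced subgraphs are the incidence graphs of the partial subhypergraphs of $G$.
A \emph{hole} is a chordless cycle of $B(G)$, possibly of length $4$.
Therefore,
\begin{equation}\label{eq:holes}
\begin{array}{l}
\text{$G$ contains no odd cycle if and only if}\\
\text{every hole of $B(G)$ has length divisible by $4$.}
\end{array}
\end{equation}
We write $P[a,b]$ for the subpath of a path $P$ between $a$ and $b$, and we use $+$ for unions of paths and links.

\section{Frames}\label{sec:frames}

In the incidence graph of a tree house, the vertex $r$ is joined to the large hyperedge by a link and by three further paths.
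We first look for this shape without asking that it be induced.

\begin{definition}
A \textbf{frame} of $G$ consists of a link $rh$ of $B(G)$, where $r\in V$ and $h\in E$, and three internally disjoint $r$-$h$-paths in $B(G)-rh$.
\end{definition}

\begin{lemma}\label{lem:frame}
If a witness $G$ contains no odd cycle, then it has a frame.
\end{lemma}

\begin{proof}
All degrees in $B(G)$ are even, so its links can be partitioned into cycles.
Take such a partition with as many cycles as possible.

Any two of its cycles $Z$ and $Z'$ share at most two nodes.
Indeed, suppose they share at least three.
Let $a$ and $b$ be common nodes that are consecutive along $Z'$, and let $c$ be another common node.
The $a$-$b$-paths of $Z$ and of $Z'$ that avoid $c$ form a cycle.
The remaining links of $Z$ and $Z'$ form a graph with even degrees in which $c$ has degree $4$, so they split into at least two cycles.
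This contradicts the choice of the partition.

Every cycle of $B(G)$ has even length and $\|G\|\equiv2\pmod4$, so some cycle $Z$ of the partition has length $2$ modulo $4$.
By~\eqref{eq:holes}, $Z$ has a chord $rh$.
The cycle $Z'$ of the partition that uses $rh$ meets $Z$ only in $r$ and $h$.
Hence, the link $rh$, the path $Z'-rh$, and the two $r$-$h$-paths of $Z$ form a frame.
\end{proof}

\section{A proof of Theorem~\ref{thm:disjoint}}\label{sec:disjoint}

Consider a non-unimodular disjoint hypergraph that contains no odd cycle.
By Theorem~\ref{thm:camion}, it contains a witness $G$, and $G$ has a frame by Lemma~\ref{lem:frame}.
Moreover, $G$ is disjoint and has no hyperedge of size $3$.
The following lemma therefore completes the proof.

\begin{lemma}\label{lem:clean}
Let $G$ be a hypergraph that contains no odd cycle and whose hyperedges of size at least $3$ are pairwise disjoint.
If $G$ has a frame, then it contains a tree house.
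\end{lemma}

\begin{proof}
Choose a frame with the fewest links.
Let $rh$ be its distinguished link, and let $P_1,P_2,P_3$ be its paths, traversed from $r$ to $h$.
Each cycle $P_i+rh$ is a hole, since a chord would allow us to shorten $P_i$.
By~\eqref{eq:holes}, $P_i-h$ has length $2$ modulo $4$, so it is the incidence graph of an odd path.
If no link joins internal nodes of two different paths, then the frame is an induced subgraph of $B(G)$, and it is the incidence graph of a tree house.

Suppose instead that some link joins an internal node of $P_1$ to an internal node of $P_2$, say.
Call all such links \emph{rungs}.
The node $h$ and all ends of rungs have degree at least $3$ in $B(G)$.
Thus,
\begin{equation}\label{eq:rungs}
\text{$h$ and the hyperedges that are ends of rungs are pairwise disjoint.}
\end{equation}
For $i\in\{1,2\}$, let $a_i$ be the first node of $P_i$ that is an end of a rung.

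\smallskip\noindent
\textbf{Case 1:} One of $a_1,a_2$, say $a_1$, is a vertex of $G$.
Let $a_1g$ be a rung.
By~\eqref{eq:rungs}, it is the only rung at $a_1$, and we have $a_1\notin h$ and $r\notin g$.
Consider the three internally disjoint $r$-$g$-paths
\[
P_1[r,a_1]+a_1g,\qquad P_2[r,g],\qquad rh+P_2[h,g].
\]
The cycles $P_1+rh$ and $P_2+rh$ are holes, and $a_1g$ is the only rung meeting $P_1[r,a_1]$.
Hence, the only possible chords of a cycle formed by two of the three paths are $a_1h$ and $rg$.
Neither is a link, so any two of the paths form a hole.
Each path joins a vertex to a hyperedge and thus has odd length.
Two of the three lengths are congruent modulo $4$, and their sum is $2$ modulo $4$.
This contradicts~\eqref{eq:holes}.

\smallskip\noindent
\textbf{Case 2:} Both $a_1$ and $a_2$ are hyperedges of $G$.
Let $a_1b_2$ and $a_2b_1$ be rungs.
Then $b_i$ is a vertex that comes after $a_i$ on $P_i$.
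By~\eqref{eq:rungs}, we have $b_i\notin a_i$, so $P_i[a_i,b_i]$ has more than one link.
Replacing $P_1$ and $P_2$ by
\[
P_1[r,a_1]+a_1b_2+P_2[b_2,h]
\quad\text{and}\quad
P_2[r,a_2]+a_2b_1+P_1[b_1,h]
\]
gives a frame with fewer links, which is a contradiction.
\end{proof}

\section{A proof of Theorem~\ref{thm:laminar}}\label{sec:laminar}

Suppose that some non-unimodular laminar hypergraph contains no obstruction, and let $G=(V,E)$ be one that minimizes $|V|+|E|$.
Its proper partial subhypergraphs are laminar, so they are unimodular by minimality.
Hence, $\M(G)$ is square and nonsingular, and Theorem~\ref{thm:camion} shows that
\begin{equation}\label{eq:minimal}
\text{$G$ is a witness, and no proper partial subhypergraph of $G$ is a witness.}
\end{equation}

The hyperedges of $G$ are distinct by nonsingularity, and $G$ is not disjoint by Theorem~\ref{thm:disjoint}.
Thus, there are large hyperedges $s\subsetneq f$.
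Choose first $f$ and then $s$ to be inclusion-wise maximal, and set $d=f\setminus s$.
By laminarity,
\begin{equation}\label{eq:position}
\text{every large hyperedge in $E\setminus\{s,f\}$ is a subset of $s$, of $d$, or of $V\setminus f$.}
\end{equation}

Let $G'$ arise from $G$ by replacing the two hyperedges $s$ and $f$ with the single hyperedge $d$.
This lowers the degree of each vertex of $s$ by $2$ and leaves all other degrees unchanged.
As $|s|$ and $|d|$ are even, $G'$ is a witness, and it is laminar by~\eqref{eq:position}.
By the minimality of $G$, there is an obstruction $K$ in $G'$.
It uses $d$, because $G$ contains no obstruction.
We can therefore write
\[
K=G'[U,F\cup\{d\}],\qquad\text{where } U\subseteq V \text{ and } F\subseteq E\setminus\{s,f\}.
\]
The next lemma shows that $K$ accounts for almost all of $G$.

\begin{lemma}\label{lem:lift}
We have $E=F\cup\{s,f\}$ and $V=U\cup\{t\}$ for some $t\in s\setminus U$ that lies in no member of $F$.
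\end{lemma}

\begin{proof}
If $|s\cap U|$ is even, set $U^+=U$.

If $|s\cap U|$ is odd, then so is $|s\setminus U|$.
Consider any $e\in F$ that meets $s\setminus U$.
Both $|e|$ and $|e\cap U|$ are even, and $|e|>|e\cap U|\ge2$.
Hence, $e$ is large, and $e\subseteq s$ by~\eqref{eq:position}.
For these hyperedges $e$, the sets $e\setminus U$ thus form a laminar family of even-sized subsets of $s\setminus U$.
Their union is the disjoint union of the maximal ones, so it has even size and misses some $t\in s\setminus U$.
This vertex lies in no member of $F$.
Set $U^+=U\cup\{t\}$.

In both cases, $|s\cap U^+|$ is even, so all hyperedges of $H=G[U^+,F\cup\{s,f\}]$ have even size.
Passing from $K$ to $H$ raises the degree of each vertex of $s\cap U^+$ by $2$, where $t$ starts from degree $0$, and changes no other degree.
Thus, $\|H\|=\|K\|+2|s\cap U^+|$, and $H$ is a witness.
By~\eqref{eq:minimal}, we have $V=U^+$ and $E=F\cup\{s,f\}$.
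Finally, Observation~\ref{obs:witness} gives $|U|=|F|+1=|E|-1=|V|-1$, so $U^+\ne U$.
\end{proof}

In particular, $d$ and all members of $F$ are subsets of $U$, so $K=(U,F\cup\{d\})$.
We now derive a contradiction from each possible type of $K$.

\subsection{The odd cycle case}

If $K$ is an odd cycle, then $G$ satisfies~\ref{A1} and~\ref{A2} by Lemma~\ref{lem:lift}.
For a subpath $Q$ as in~\ref{A3}, the partial subhypergraph $G[V(Q),E(Q)\cup\{f\}]$ is a cycle.
This cycle is even, so $Q$ is odd.
Hence, $G$ is an avocado, contrary to its choice.

\subsection{The tree house and avocado cases}

Let $K$ be a tree house or an avocado, and let $h$ be its largest hyperedge.
Every large hyperedge of $K$ is a subset of $h$.
As $h=d$ or $h\in F$, it follows from~\eqref{eq:position} that $h\subseteq f$ or $h\cap f=\emptyset$.
Either way, $W=f\cup h$ has even size.
Since $t\in W$, and $|U|$ is even by Observation~\ref{obs:witness}, the number $|U\setminus W|=|U|+1-|W|$ is odd.

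We claim that some path $P$, formed by edges of $K$, has the following properties:
\begin{enumerate}[{\it({P}1)},leftmargin=*]
\item\label{P1} Both ends of $P$ lie in $h$, and if $|d|=2$, then $d$ is an edge of $P$.
\item\label{P2} The number $|V(P)\setminus W|$ is odd.
\end{enumerate}
If $K$ is an avocado, take the path formed by all of its edges.
It misses only the tip of $K$, which lies in $h$.
If $K$ is a tree house, number its paths so that $P_1$ uses $d$ in case $|d|=2$.
Each of $P_1$, $P_1+P_2$, and $P_1+P_3$ satisfies~\ref{P1}.
Every vertex of $U$ lies on one or on all three of these paths, so at least one of them satisfies~\ref{P2}.

Cut $P$ into \emph{segments} at its vertices in $W$.
For a segment $Q$, let $n(Q)$ be its number of internal vertices.
By~\ref{P2},
\begin{equation}\label{eq:sum}
\text{the sum of $n(Q)$ over all segments $Q$ is odd.}
\end{equation}

Suppose that both ends of a segment $Q$ lie in $f$.
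Then $n(Q)$ is even.
Indeed, if $n(Q)>0$, then $Q$ does not use $d$, because $d\subseteq W$.
So $G[V(Q),E(Q)\cup\{f\}]$ is a cycle of length $n(Q)+2$, and $G$ contains no odd cycle.
If $h\subseteq f$, this applies to every segment and contradicts~\eqref{eq:sum}.

Hence, $h\cap f=\emptyset$.
Now $h$ is a hyperedge of $G$, and the same argument shows that $n(Q)$ is even when both ends of $Q$ lie in $h$.
Call the remaining segments, which join $h$ to $f$, \emph{crossing}.
As $d\not\subseteq h$, we have $|d|=2$.
By~\ref{P1}, deleting the edge $d$ from $P$ leaves two vertex-disjoint paths from $h$ to $f$.
Each of these two sides contains an odd number of crossing segments.

If $Q$ and $Q'$ are crossing segments on different sides, then
\[
G\bigl[V(Q)\cup V(Q'),\;E(Q)\cup E(Q')\cup\{f,h\}\bigr]
\]
is a cycle of length $n(Q)+n(Q')+4$.
Thus, $n(Q)\equiv n(Q')\pmod2$.
Both sides contain a crossing segment, so $n(Q)$ has the same parity for all crossing segments $Q$.
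There is an even number of them, which again contradicts~\eqref{eq:sum}.
This proves Theorem~\ref{thm:laminar}.\qed

\section{Generalization to mixed hypergraphs}\label{sec:mixed}

A \emph{mixed hypergraph} is a hypergraph in which each nonzero entry of the incidence matrix carries a sign.
Give every link of the incidence graph the corresponding entry $\pm1$ as its \emph{weight}.
A mixed cycle is \emph{odd} if its total weight is $2$ modulo $4$.
A \emph{mixed tree house} is a mixed hypergraph whose whole incidence graph is a frame in which each cycle $P_i+rh$ has weight divisible by $4$.
These definitions restate those of~\cite{CNP}.

\begin{theorem}[Caoduro et al.~\cite{CNP}]
A disjoint mixed hypergraph has a TU incidence matrix if and only if it contains no mixed odd cycle and no mixed tree house.
\end{theorem}

\begin{proof}
Let $\|G\|$ now denote the total weight, and define witnesses accordingly.
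By Theorem~\ref{thm:camion}, total unimodularity is again equivalent to the absence of a witness.
Mixed odd cycles are witnesses.
So are mixed tree houses, whose weight is the sum of the weights of the three cycles $P_i+rh$ minus twice the weight of $rh$.

For the converse, note that the weight of a path or cycle in the incidence graph has the same parity as its length.
Hence, \eqref{eq:holes} and the arguments of Sections~\ref{sec:frames} and~\ref{sec:disjoint} remain valid when each length modulo $4$ is replaced by the weight modulo $4$.
The frame in Lemma~\ref{lem:clean} is still chosen to have the fewest links.
Once it is known to be induced, it is a mixed tree house by~\eqref{eq:holes}.
\end{proof}

\section{Future directions}\label{sec:future}

Caoduro et al.~\cite{CNP} ask for the obstructions in mixed laminar hypergraphs, and in hypergraphs obtained from a graph by adding two laminar families.
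Lemma~\ref{lem:frame} makes no assumption on how hyperedges overlap, so it is available in both settings.
The reduction in Section~\ref{sec:laminar} does not carry over directly.
In the mixed setting, for example, the columns of $s$ and $f$ need not agree on $s$ up to a common sign.
A substitute for this reduction would be a natural next step.

\end{document}
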